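# On the Limits of NDCG Consistency for Document-wise Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravikumar, Tewari and Yang characterized NDCG consistent surrogates for ranking functions that may inspect the whole list. We ask how far their guarantees extend when each of the $m$ documents is scored from its own features. We assume that labels are independent given the features, and that the law of each label depends only on its own document.

For binary labels and any cutoff $k\ge2$, exactly one Bregman surrogate with the canonical link remains consistent, up to an affine change of scores and its values outside the range of optimal scores. We construct this surrogate. The normalized least squares and cross entropy losses, in contrast, can yield untruncated NDCG $(1+o(1))/\log_2m$ when the optimum is $1-o(1)$.

For graded labels, with no limit on the number of grades, the worst-case ratio between the Bayes optimal NDCG and that of the best document-wise scorer is $(1+o(1))\ln(m/Z(k))$. Here $Z(k)$ is the sum of the first $k$ logarithmic discounts, and the estimate is uniform in $k$. The ratio is thus asymptotic to $\ln m$ for a fixed cutoff and to $\ln\ln m$ without one.

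## 1 Introduction

The ranking that maximizes expected NDCG sorts documents by their expected *normalized* gains. Ravikumar, Tewari and Yang [10] used this fact to show that several popular surrogates are inconsistent. They repaired these by normalizing the labels, described a family of consistent Bregman divergences, and proved excess risk transforms. Related and more general results appear in [3, 5, 9].

In this theory a ranking function may choose a separate score vector for every list. Many ranking models are *document-wise*: they apply one function to each document's features. The difference matters because the normalizer depends on the other documents. We study it in a favorable setting, with independent labels and no restriction on the function applied to each document. Unnormalized DCG poses no difficulty here, since the expected gain is an optimal score [4].

It is known that restricting the function class can destroy consistency [8]. Scorers that see several documents at once have been developed and tested empirically [1], and Singh, Kash and Ohannessian [14] prove limitations of scoring for trade-offs between utility and fairness. Closest in spirit to our approximation result is the work of Kleinberg and Raghu [7], who select teams using individual test scores based on upper tails. We know of no earlier tight bound on the cost of document-wise scoring for NDCG.

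Our first results concern binary labels, for which the probability of relevance is an optimal score, as in the probability ranking principle [11]. We show that the repaired least squares and cross entropy losses can miss this score badly (Proposition 2). We then construct a convex surrogate that is NDCG consistent for all distributions and also recovers the optimal document-wise score (Theorem 3). It is essentially the only such member of the canonical convex family of [10] (Theorem 4).

Our second set of results concerns graded labels. Here the obstacle is the class of scorers, so no choice of surrogate removes it. Theorem 5 determines its size, including the leading constant, for every cutoff. The upper bound uses only quantiles of the gain, a trimmed mean, and the probability of a nonzero label.

## 2 Preliminaries

We write $\log$ for $\log_2$ and set $w(x)=1/\log(1+x)$. Fix a list length $m\ge2$ and a cutoff $1\le k\le m$. The discounts are $w_j=w(j)$ for $j\le k$ and $w_j=0$ otherwise. Define

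$$Z(n)=\sum_{j\le n}w_j,\qquad \rho=\frac{m}{Z(k)},\qquad \Delta=\ln\rho .$$

The function $xw(x)$ is increasing. Splitting the sum at $\sqrt n$ gives

$$nw(n)\le Z(n)\le4nw(n)\qquad(1\le n\le k).\tag{1}$$

Consequently,

$$\tfrac14\log(1+m)\le\rho\le m,\qquad \Delta=\ln(m/k)+\ln\log(1+k)+O(1).\tag{2}$$

For a nonnegative vector $\mathbf y$ of any length, the DCG norm is $\|\mathbf y\|_D=\sum_jw_jy_{(j)}$, with entries sorted in decreasing order. Grades are nonnegative integers, with gain $G(r)=2^r-1$. Put $\mathbf u(\mathbf r)=G(\mathbf r)/\|G(\mathbf r)\|_D$ and $\mathbf u(\mathbf 0)=\mathbf 0$.

Given a list, let $\bar{\mathbf u}$ be the conditional mean of $\mathbf u(\mathbf R)$. Placing document $i$ at position $\pi(i)$ earns expected NDCG $\sum_iw_{\pi(i)}\bar u_i$. The maximum is $\|\bar{\mathbf u}\|_D$, and a uniformly random ranking earns $\|\bar{\mathbf u}\|_1/\rho$.

We write $\mathcal N(\mathbf f)$ for the expected NDCG of a ranking function $\mathbf f$, and $\mathcal N^\star$ for the Bayes optimum. Ties are broken uniformly at random. A **document-wise scorer** is a real function $h$ of one document, identified with the ranking function $\mathbf x\mapsto(h(x_1),\dots,h(x_m))$.

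**Definition 1.** An *independent model* consists of a finite set of documents (feature vectors), a finitely supported grade distribution $P_x$ for each document $x$, and any distribution on lists of length $m$. Given a list $\mathbf x$, the labels are independent with $R_i\sim P_{x_i}$. It is a *binary model* if each $P_x$ is Bernoulli with parameter $p_x\in(0,1)$.

**Definition 2.** A *canonical surrogate* has the form

$$\phi(\mathbf s,\mathbf r)=\Lambda(\mathbf s)-\langle\mathbf s,\mathbf u(\mathbf r)\rangle,$$

where $\Lambda:\mathbb R^m\to\mathbb R$ is differentiable and strictly convex, and each $\phi(\cdot,\mathbf r)$ is bounded below.

Up to terms free of $\mathbf s$, this is the form of the convex Bregman surrogates in [10, Theorem 9]. Normalized least squares corresponds to $\Lambda=\frac12\|\mathbf s\|_2^2$, and normalized cross entropy to $\Lambda=\sum_ie^{s_i}$. Let $\Phi$ denote expected surrogate loss and $\Phi^\star$ its infimum over all ranking functions.

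**Definition 3.** A surrogate is *document-wise consistent* if, in every binary model, $\Phi(h_n)\to\inf_h\Phi(h)$ implies $\mathcal N(h_n)\to\mathcal N^\star$.

Proofs not given in the main text appear in the supplementary material.

## 3 Consistency for Binary Labels

### 3.1 Optimal Scorers

Let $H(n)=\sum_{t=1}^n1/Z(t)$. For independent $B_i\sim\mathrm{Bernoulli}(p_i)$, define

$$W(\mathbf p)=\mathbb E\,H(B_1+\dots+B_m).$$

This is a symmetric multilinear polynomial, so it is defined on all of $\mathbb R^m$. The function $H$ is Rosenthal's potential [13] for the payoff $1/Z$. Subscripts on $W$ denote partial derivatives.

**Lemma 1.** *For independent Bernoulli labels with $\mathbf p\in[0,1]^m$, we have $\bar u_i=p_iW_i(\mathbf p)$, and $\bar u_i-\bar u_j$ has the sign of $p_i-p_j$. Moreover,*

$$W_i(\mathbf p)>\sum_{j\ne i}p_j|W_{ij}(\mathbf p)|.\tag{3}$$

*Proof.* Let $S=\sum_{l\ne i}B_l$. Then $W_i=\mathbb E[1/Z(S+1)]$, which gives the first claim. With $S'=\sum_{l\ne i,j}B_l$, we obtain

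$$\bar u_i=p_i(\alpha-\kappa p_j),\qquad\bar u_j=p_j(\alpha-\kappa p_i),\tag{4}$$

where

$$\alpha=\mathbb E\frac1{Z(S'+1)}>0,\qquad\kappa=-W_{ij}=\mathbb E\Big[\frac1{Z(S'+1)}-\frac1{Z(S'+2)}\Big]\ge0.$$

Thus $\bar u_i-\bar u_j=\alpha(p_i-p_j)$. Reading $0/Z(0)$ as $0$, we also have

$$\sum_{j\ne i}p_j|W_{ij}|=\mathbb E\Big[\frac S{Z(S)}-\frac S{Z(S+1)}\Big].$$

The two sides of (3) therefore differ by $\mathbb E[(S+1)/Z(S+1)-S/Z(S)]$. This is positive because the average discount $Z(n)/n$ strictly decreases. ∎

### 3.2 Normalization Can Hurt

By Lemma 1, $h(x)=p_x$ is Bayes optimal. Ordinary least squares on the raw labels recovers this score. Its normalized version can do asymptotically as badly as placing the only relevant document last.

**Proposition 2.** *Let $k=m\to\infty$. There are binary models with $\mathcal N^\star=1-o(1)$ in which the document-wise minimizers of normalized least squares and normalized cross entropy have NDCG $(1+o(1))/\log m$.*

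*Proof.* Both losses are separable. When no list repeats a document, their minimizers are increasing functions of $\mathbb E[u_x\mid x\text{ appears}]$.

Put $\ell=\ln m$, $n=\lfloor m/\ell^6\rfloor$ and $\beta=1/(n\ell^2)$. Take $m$ documents of type $a$ with $p=1$, $n$ of type $b$ with $p=\beta$, and $m-n-1$ fillers with $p=0$. With probability $\ell^{-2}$, the list consists of all the $a$'s. Otherwise it contains one uniformly chosen $a$, all the $b$'s and the fillers.

The conditional mean for an $a$ is at most $1/Z(m)+\ell^2/m=O(\ell^2/m)$. For a $b$ it is at least $\beta(1-n\beta)/Z(2)=\Omega(\ell^4/m)$. So every $b$ outranks every $a$.

In a list of the second kind, the $a$ is the only relevant document with probability at least $1-\ell^{-2}$. Hence $\mathcal N^\star\ge1-\ell^{-2}$, while the minimizers earn between $w_m$ and $w_n+2\ell^{-2}$.

Finally, replace the probabilities $0$ and $1$ by $m^{-3}$ and $1-m^{-3}$. Each conditional label law moves by at most $m^{-2}$ in total variation, so the conclusions persist. ∎

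### 3.3 A Surrogate That Remains Consistent

Lemma 1 says that $\bar{\mathbf u}$ is the gradient of $\Omega(\mathbf t)=W(e^{t_1},\dots,e^{t_m})$ at $\mathbf t=\ln\mathbf p$. This suggests taking $\Lambda=\Omega$ on the negative orthant. We extend it convexly to all scores as follows.

By compactness, there is an $\varepsilon>0$ such that (3) and $p_iW_i<2$ hold throughout $[0,e^\varepsilon]^m$. Let $\sigma(t)=t$ for $t\le0$ and $\sigma(t)=\varepsilon\tanh(t/\varepsilon)$ for $t>0$. Define

$$\Lambda_0(\mathbf s)=\Omega\big(\sigma(s_1),\dots,\sigma(s_m)\big)+2\sum_i\big(s_i-\sigma(s_i)\big).$$

**Theorem 3.** *The function $\Lambda_0$ defines a canonical surrogate. There is a constant $C=C(m,k)$ such that, for every ranking function and every distribution, including those with dependent or graded labels,*

$$\mathcal N^\star-\mathcal N(\mathbf f)\le C\sqrt{\Phi(\mathbf f)-\Phi^\star}.$$

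*In every binary model, $h(x)=\ln p_x$ attains $\Phi^\star$. The surrogate is therefore both NDCG consistent and document-wise consistent.*

*Proof.* With $p_i=e^{t_i}$, the Hessian of $\Omega$ has diagonal entries $p_iW_i$ and off-diagonal entries $p_ip_jW_{ij}$. On $(-\infty,\varepsilon]^m$ it is bounded and, by (3), strictly diagonally dominant with positive diagonal.

The function $\sigma$ is $C^2$, with $0<\sigma'\le1$ and with $\sigma''$ bounded and nonpositive. Writing $\Sigma=\mathrm{diag}(\sigma'(s_i))$, we have

$$\nabla^2\Lambda_0=\Sigma\,\nabla^2\Omega\,\Sigma+\mathrm{diag}\big(\sigma''(s_i)(\partial_i\Omega-2)\big).$$

Thus $0\prec\nabla^2\Lambda_0\preceq C_0I$ for some $C_0$. For $\mathbf u\in[0,1]^m$,

$$\Lambda_0(\mathbf s)-\langle\mathbf s,\mathbf u\rangle\ge\min_{[0,e^\varepsilon]^m}W-2\varepsilon m,$$

so the surrogate is canonical.

The transform follows the argument of [10, Theorem 10]. Put $\mathbf z=\nabla\Lambda_0(\mathbf s)$. By symmetry and convexity, any ranking that sorts $\mathbf s$ also sorts $\mathbf z$. Its conditional NDCG regret is therefore at most $2\|\mathbf w\|_2\|\mathbf z-\bar{\mathbf u}\|_2$. A gradient step of size $1/C_0$ shows that the conditional surrogate regret is at least $\|\mathbf z-\bar{\mathbf u}\|_2^2/(2C_0)$. Average over lists and apply Jensen's inequality.

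In a binary model, $\nabla\Lambda_0(\ln\mathbf p)=\bar{\mathbf u}$ on every list. Hence $\ln p_x$ minimizes all conditional risks at once. ∎

For $k=1$ we have $\Omega(\mathbf t)=\sum_ie^{t_i}$, the potential of normalized cross entropy. The new loss extends that surrogate to longer cutoffs.

## 4 Uniqueness within the Canonical Family

**Theorem 4.** *Let $2\le k\le m$. A canonical surrogate is document-wise consistent if and only if there are $a>0$ and $b,c\in\mathbb R$ such that*

$$\Lambda(a\mathbf t+b\mathbf 1)=a\,\Omega(\mathbf t)+c\qquad\text{for all }\mathbf t\in(-\infty,0)^m.\tag{5}$$

*Proof.* If (5) holds, then $a\ln p_x+b$ gives the unique minimizer of each conditional risk. Every minimizing sequence converges to it on the documents that occur. Lemma 1 then gives consistency.

Conversely, suppose the surrogate is document-wise consistent. The conjugate $\psi=\Lambda^*$ is finite on the convex hull of $\{\mathbf u(\mathbf r):\mathbf r\in\{0,1\}^m\}$. This hull contains $\mathbf 0$ and the unit vectors. For $\mathbf p\in(0,1)^m$, all label vectors have positive probability, so $\bar{\mathbf u}(\mathbf p)$ is an interior point.

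The conjugate of a finite strictly convex function is continuously differentiable in the interior of its domain [12, Theorems 25.5 and 26.3]. The unique conditional minimizer $\mathbf s^\star(\mathbf p)=\nabla\psi(\bar{\mathbf u}(\mathbf p))$ is therefore continuous in $\mathbf p$.

*Step 1: optimal scores cannot depend on the other documents.* Suppose that $p_i>p'_j$ but $s_i^\star(\mathbf p)<s^\star_j(\mathbf p')$. Form three lists from $3m$ distinct documents. The first two have parameters $\mathbf p$ and $\mathbf p'$, and all parameters in the third are below $p'_j$.

Let $x$ and $x'$ be the two documents in question. Form a fourth list from $x$, $x'$ and $m-2$ documents of the third list. Give it probability $\theta$, and give each other list probability $(1-\theta)/3$.

At $\theta=0$ the document-wise risk is convex with a unique minimizer, and hence coercive. The risk of the fourth list is continuous and bounded below. So minimizers exist for small $\theta>0$ and converge to the minimizer for $\theta=0$. Eventually they rank $x'$ above $x$. By Lemma 1, every optimal ranking of the fourth list starts with $x$, a contradiction.

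Thus $p_i>p'_j$ implies $s_i^\star(\mathbf p)\ge s_j^\star(\mathbf p')$. By continuity, equal parameters give equal scores. Hence $s_i^\star(\mathbf p)=g(p_i)$ for a single continuous nondecreasing function $g$.

*Step 2: $g$ is logarithmic.* The form $\sum_ig(p_i)\,d\bar u_i=d(\psi\circ\bar{\mathbf u})$ integrates to zero around closed curves. Fix $p_3,\dots,p_m$ and integrate around a rectangle $[x,x']\times[y,y']$ in the $(p_1,p_2)$ plane. The terms with $i\ge3$ contribute nothing, since their coefficients are constant. With $I(x)=xg(x)-\int_{1/2}^xg$, equation (4) gives

$$-\kappa(y'-y)\big(I(x')-I(x)\big)+\kappa(x'-x)\big(I(y')-I(y)\big)=0.$$

Here $\kappa>0$, because $w_2>0$ and $\Pr(S'=0)>0$. All difference quotients of $I$ therefore equal one constant $a$. It follows that $g$ is $C^1$ with $xg'(x)=a$, so $g(x)=a\ln x+b$.

We now have $\nabla\Lambda(a\mathbf t+b\mathbf 1)=\nabla\Omega(\mathbf t)$ on the negative orthant. The right side is not constant and $g$ is nondecreasing, so $a>0$. Integration gives (5). ∎

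For $k\ge2$, this excludes every separable $\Lambda$, since $W_{12}<0$. It also excludes the penalties $\|\mathbf s\|_q^2$ proposed in [10], since the right side of (5) is bounded.

## 5 The Cost of Document-wise Scoring for Graded Labels

With three grades, the optimal order of two documents can depend on a third. This is an instance of the choice paradoxes described by Blyth [2].

Let $m\ge3$ and $k\ge2$. Document $a$ always has grade 1, while $b$ has grade 0 or 2 with equal probability. If all other grades are zero, then

$$\bar u_a-\bar u_b=\tfrac12\Big(1-\frac2{3+w_2}\Big)>0.$$

If one of the other documents instead always has grade 2, then

$$\bar u_a-\bar u_b=\tfrac12\Big(\frac1{3+w_2}-\frac2{3+3w_2+w_3}\Big)<0.$$

No document-wise scorer is optimal on both lists. To measure the effect, define

$$\Gamma(m,k)=\sup\frac{\mathcal N^\star}{\max_h\mathcal N(h)},$$

where the supremum is over independent models with $\mathcal N^\star>0$. The scorer is chosen with full knowledge of the model. A lower bound on $\Gamma$ therefore applies to every surrogate and every method of training such a scorer.

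**Theorem 5.** *As $m\to\infty$, uniformly over $1\le k\le m$,*

$$\Gamma(m,k)=(1+o(1))\ln\frac m{Z(k)}.$$

*The number of grades is unrestricted. The lower bound holds in the form $\Delta-O(\ln\Delta)$, even when no list repeats a document.*

The theorem concerns ratios and does not assert a large additive gap. We prove the upper bound here and the lower bound in the supplementary material. Both adapt the use of geometrically spaced scales in online search [6].

### 5.1 Quantile Scorers

We use the scorers

$$Q_q(x)=\max\{y:P_x(G(R)\ge y)\ge q\},\qquad M_q(x)=\int_q^1Q_{q'}(x)\,dq',\qquad P_+(x)=P_x(R>0),$$

where $0<q\le1$. Fix a list and a tie-breaking order. Let $A(h)$ be the expected NDCG of $h$ on this list, and put $Y_i=G(R_i)$ and $\mathbf Q_q=(Q_q(x_i))_i$.

The first step replaces the normalizer by a utility function common to all documents in the list. Set $U(0)=0$ and

$$U(y)=\mathbb E\frac y{\|(y,\mathbf Y)\|_D}\quad(y>0),\qquad\mathbf v=\int_0^1U(\mathbf Q_q)\,dq,$$

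with $U$ applied coordinatewise. Thus $v_i=\mathbb E\,U(Y_i)$. The function $U$ is nondecreasing and at most 1, and $U(y)/y$ is nonincreasing.

**Lemma 6.** *We have $\mathbf v\le\bar{\mathbf u}$ and $\|U(\mathbf Q_q)\|_D\le A(Q_q)/q$. For $0<\delta<1$,*

$$(1-\delta)\|\bar{\mathbf u}\|_D\le\|\mathbf v\|_D+(2/\delta)A(Q_\delta).$$

The next lemma controls the late positions. Let $\mathrm{Top}(\mathbf z)$ be the sum of the $k$ largest entries of $\mathbf z$.

**Lemma 7.** *Suppose $0<q_1=8\Delta/k\le1$, and put $\mathbf v^+=\int_{q_1}^1U(\mathbf Q_q)\,dq$. Then*

$$w_k\,\mathrm{Top}(\mathbf v^+)\le A(Q_{q_1})+4A(M_{q_1})+2\rho^{-2}.$$

The last lemma is deterministic and controls the early positions. Put $\mathrm{Head}(\mathbf z)=\sum_{i\le k^\delta}w_iz_{(i)}$, which is monotone and sublinear on nonnegative vectors.

**Lemma 8.** *Fix $0<\delta\le1/10$. For large $m$ and $m^\delta\le k\le m$, there is a measure $\nu$ on $[0,\infty)$, depending only on $m,k,\delta$, of mass at most*

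$$(1+O(\delta))\ln\log(1+k)+o(\Delta),$$

*with the following property. Let $\mathbf p\in[0,1]^m$, and let $(\pi_t)$ be any measurable family of rankings such that $\pi_t$ puts the set $\{i:p_i\ge2^{-t}\}$ first. With $a(t)=\sum_iw_{\pi_t(i)}p_i$,*

$$\mathrm{Head}(\mathbf p)\le\int a\,d\nu+\rho^{-2}.$$

*For fixed $\delta$, the term $o(\Delta)$ is uniform in $k$.*

*Proof of the upper bound in Theorem 5.* Fix $\delta\le1/10$. We construct a measure on scorers, independent of the list and of mass $(1+O(\delta)+o(1))\Delta$, against which $A$ integrates to at least $\|\bar{\mathbf u}\|_D$. Averaging over lists and tie-breaking orders, and then letting $\delta\to0$, proves the bound.

If $\Pr(\mathbf Y\ne\mathbf 0)\le1/2$, then $P_+(x_i)/2\le\bar u_i\le P_+(x_i)$. Mass 2 on $P_+$ handles these lists. On every other list, comparison with a random ranking gives $\|\bar{\mathbf u}\|_D\ge1/(2\rho)$.

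Take $q_1=1$ if $k<m^\delta$, and $q_1=8\Delta/k$ otherwise. Define $\mathbf v^+$ by the integral in Lemma 7. By Lemma 6 and $U\le1$,

$$\|\mathbf v-\mathbf v^+\|_D\le\frac\delta\rho+\int_{\delta/m}^{q_1}A(Q_q)\frac{dq}q.\tag{6}$$

If $k<m^\delta$, then $\mathbf v^+=\mathbf 0$, and (6) uses mass at most $\Delta/(1-\delta)+\ln(1/\delta)$.

Otherwise (6) uses mass $\ln(m/k)+o(\Delta)$. Since $w_i\le w_k/\delta$ for $i>k^\delta$,

$$\|\mathbf v^+\|_D\le\mathrm{Head}(\mathbf v)+(w_k/\delta)\,\mathrm{Top}(\mathbf v^+).$$

Lemma 7 handles the second term with mass $5/\delta$. For the first, list zero and the possible gains as $0=y_0<y_1<\cdots$, and write

$$\mathbf v=\sum_{l\ge1}c_l\mathbf p^l,\qquad p^l_i=\Pr(Y_i\ge y_l),\qquad c_l=U(y_l)-U(y_{l-1}).\tag{7}$$

The coefficients are nonnegative and sum to at most 1. Also, $p_i^l\ge q$ exactly when $Q_q(x_i)\ge y_l$. The rankings by $Q_{2^{-t}}$ therefore satisfy the hypothesis of Lemma 8 for all $l$ simultaneously. Using $\mathbf v\le\bar{\mathbf u}$, we get

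$$\mathrm{Head}(\mathbf v)\le\int A(Q_{2^{-t}})\,d\nu(t)+\rho^{-2}.$$

In both cases, the additive errors total at most $2\delta/\rho\le4\delta\|\bar{\mathbf u}\|_D$ for large $m$. Substitute these bounds into Lemma 6 and divide by $1-5\delta$. By (2), the total mass is as claimed. ∎

The lower bound needs a growing number of grades. In (7), $c_l\|\mathbf p^l\|_D$ is at most the NDCG of the scorer $P_x(G(R)\ge y_l)$. Lemma 6 with $\delta=1/2$ thus bounds the ratio by $2L+8$ in models with $L$ positive grades.

## References

[1] Q. Ai, X. Wang, S. Bruch, N. Golbandi, M. Bendersky, and M. Najork. Learning groupwise multivariate scoring functions using deep neural networks. In *ICTIR*, 2019.

[2] C. R. Blyth. Some probability paradoxes in choice from among random alternatives. *Journal of the American Statistical Association*, 67, 1972.

[3] D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. In *ICML*, 2011.

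[4] D. Cossock and T. Zhang. Statistical analysis of Bayes optimal subset ranking. *IEEE Transactions on Information Theory*, 54, 2008.

[5] J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

[6] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[7] J. Kleinberg and M. Raghu. Team performance with test scores. In *ACM Conference on Economics and Computation*, 2015.

[8] P. Long and R. Servedio. Consistency versus realizable H-consistency for multiclass classification. In *ICML*, 2013.

[9] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[10] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

[11] S. E. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 33, 1977.

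[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

[14] S. Singh, I. A. Kash, and M. I. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

## Supplementary Material: Proofs

### Proof of Lemma 6

Define $U_i$ like $U$, with $\mathbf Y_{-i}$ in place of $\mathbf Y$. By independence, $\bar u_i=\mathbb E\,U_i(Y_i)$. Since $U\le U_i$,

$$\bar u_i\ge v_i\ge q\,U(Q_q(x_i)).$$

Ranking by $Q_q$ sorts $U(\mathbf Q_q)$, which proves the first two claims.

Let $z=Q_\delta(x_i)$. The event $Y_i\le z$ has probability at least $1-\delta$ and is independent of $\mathbf Y_{-i}$. On this event, for $y>0$,

$$\|(y,\mathbf Y)\|_D\le\|(y,\mathbf Y_{-i})\|_D+z\le(1+z/y)\,\|(y,\mathbf Y_{-i})\|_D.$$

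Hence $(1-\delta)U_i(y)\le(1+z/y)U(y)$. For $y\ge z$, the right side is at most $U(y)+U(z)$. For $y<z$, monotonicity gives $(1-\delta)U_i(y)\le(1-\delta)U_i(z)\le2U(z)$. Therefore

$$(1-\delta)\bar{\mathbf u}\le\mathbf v+2U(\mathbf Q_\delta).$$

Taking norms finishes the proof. ∎

### Proof of Lemma 7

Let $z$ be the $\lceil k/2\rceil$-th largest entry of $\mathbf Q_{q_1}$, and let $I=\{i:Q_{q_1}(x_i)>z\}$. Then $|I|<k/2$. The scorer $Q_{q_1}$ puts $I$ first, so

$$w_k\sum_{i\in I}v_i^+\le A(Q_{q_1}).$$

If $z=0$, then $\mathbf v^+$ vanishes outside $I$ and we are done. Assume $z>0$.

Let $C$ count the documents with $Y_i\ge z$. At least $k/2$ documents have this property with probability at least $q_1$. Thus

$$\Pr(C\le1)\le2\,\mathbb E\,2^{-C}\le2e^{-q_1k/4}=2\rho^{-2}.$$

The vector $\mathbf e=\mathbb E[\mathbf u(\mathbf R);\,C\le1]$ consequently satisfies $w_k\mathrm{Top}(\mathbf e)\le\|\mathbf e\|_D\le2\rho^{-2}$.

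Put $c=\mathbb E[1/\|\mathbf Y\|_D;\,C\ge1]$. If $C\ge1$ and $0<y\le z$, then $\|\mathbf Y\|_D\le\|(y,\mathbf Y)\|_D\le2\|\mathbf Y\|_D$. For such $y$ and any $i$,

$$\frac{cy}2\le U(y)\le cy+\mathbb E\Big[\frac y{\|(y,\mathbf Y_{-i})\|_D};\ \max_{l\ne i}Y_l<z\Big].$$

The last term, averaged over $y$ distributed as $Y_i$, is at most $e_i$. For $i\notin I$ and $q\ge q_1$ we have $Q_q(x_i)\le z$. Integrating over these $q$ gives

$$\bar u_i\ge\tfrac c2M_{q_1}(x_i),\qquad v_i^+\le cM_{q_1}(x_i)+e_i\qquad(i\notin I).$$

The first $k$ positions under $M_{q_1}$ contain more than $k/2$ documents outside $I$, and these have the largest scores outside $I$. Hence

$$A(M_{q_1})\ge\tfrac{c}4\,w_k\,\mathrm{Top}\big((M_{q_1}(x_i)\mathbf 1_{i\notin I})_i\big).$$

Adding the bounds for $I$, for its complement and for $\mathbf e$ proves the lemma. ∎

### Proof of Lemma 8

Sort $\mathbf p$ in decreasing order. Put

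$$V=\mathrm{Head}(\mathbf p),\quad n(t)=|\{i:p_i\ge2^{-t}\}|,\quad L=\lceil\log(1+m)\rceil,\quad d=\log\rho.$$

We may assume $V>\rho^{-2}$. We build $\nu$ from three measures, none of which depends on $\mathbf p$.

*Controlling the prefix sizes.* Let $\nu_0$ put mass $1/L$ on each integer in $[0,3L]$. If $\int a\,d\nu_0\ge V$, we are done. Otherwise $a(t)\le LV$ at all these integers.

Since $a(t)\ge2^{-t}\min(n(t),k)/L$, rounding up gives $\min(n(t),k)\le\lambda2^t$ for all real $t\in[0,3L]$, where $\lambda=2L^2V$. The inequality $\lambda2^t<k$ forces $2^t<k\rho^2\le m^3$, and hence $t\le3L$. So for $t\ge0$ with $n(t)\ge1$,

$$\lambda2^t<k\quad\Longrightarrow\quad n(t)\le\lambda2^t\ \text{ and }\ a(t)\ge w(n(t))\sum_{i\le n(t)}p_i.\tag{8}$$

Discard the indices $i\le k^\delta$ with $p_i<\delta^2i^{-1-\delta}V$. They contribute at most $2\delta V$ to $V$. For each remaining $i\le k^\delta$, put $t_i=\log(1/p_i)$. Using $k\ge m^\delta$ and $L=O(\rho)$, we have for large $m$

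$$\lambda/p_i\le k^{1/3},\qquad1+\max\{t_i,\log(\lambda/p_i)\}\le c_i:=(1+\delta)\log i+3d.\tag{9}$$

*Indices with $\log i\ge d/\delta$.* Here $c_i\le(1+4\delta)\log i$. Let $\nu_1$ have density $1/(1+t)$ on $[0,3L]$, and put $S=\frac12\log k$.

For $t=t_i+s$ with $0\le s\le S$, we have $\lambda2^t\le k^{5/6}<k$. By (8) and (9), both $w_{\pi_t(i)}$ and the density of $\nu_1$ are at least $1/(c_i+s)$. Since $c_i/S\le3\delta$,

$$\int w_{\pi_t(i)}\,d\nu_1\ge\int_0^S\frac{ds}{(c_i+s)^2}=\frac1{c_i(1+c_i/S)}\ge\frac{w_i}{(1+4\delta)(1+3\delta)}.$$

These indices therefore contribute at most $(1+4\delta)(1+3\delta)\int a\,d\nu_1$ to $V$. The mass of $\nu_1$ is $\ln\log(1+k)+O_\delta(1)$.

*Indices with $\log i<d/\delta$.* Let $\mathcal T$ be the set of their values $\lceil t_i\rceil$. By (9), every $t\in\mathcal T$ satisfies $t\le2d/\delta$ and $\lambda2^t\le2k^{1/3}$. Put $b(t)=2^{-t}n(t)w(n(t))$. Grouping the indices by $\lceil t_i\rceil$ and using (1), their contribution to $V$ is at most

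$$\sum_{t\in\mathcal T}2^{1-t}Z(n(t))\le8\sum_{t\in\mathcal T}b(t).$$

For $1\le n\le n'$ and $s\ge1$,

$$\frac{nw(n)}{1+2s}\le nw(4^sn)\le nw(n')+4^{-s}n'w(n').$$

The second inequality follows from monotonicity of $w$ if $n'\le4^sn$, and from monotonicity of $xw(x)$ otherwise. Consequently,

$$\frac{b(t)}{1+2s}\le2^{-t}n(t)\,w(n(t+s))+2^{-s}b(t+s).$$

Sum this over $t\in\mathcal T$ and integers $1\le s\le s_0:=\lfloor\min(d,S)\rfloor$. Statement (8) applies at every $t'=t+s$ that occurs. For fixed $t'$, we have

$$\sum_{t<t'}2^{-t}n(t)\le2\sum_{i\le n(t')}p_i,\qquad b(t')\le a(t').$$

The right-hand terms with $t+s=t'$ therefore total at most $3a(t')$. Since $\sum_{s\le s_0}1/(1+2s)\ge\frac13\ln s_0$, these indices contribute at most $\int a\,d\nu_2$, where $\nu_2$ puts mass $72/\ln s_0$ on each integer in $[0,3d/\delta]$. Its total mass is $o(\Delta)$, because $s_0\to\infty$ uniformly in $k$.

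The required measure is

$$\nu=\nu_0+\frac{(1+4\delta)(1+3\delta)\nu_1+\nu_2}{1-2\delta}.\qquad∎$$

### Proof of the Lower Bound in Theorem 5

Put $T=\log(1+k)$. Throughout, $m$ is large and implied constants are absolute. We construct about $\Delta^2$ kinds of list, called contexts, and weight them so that the optimum earns nearly one unit from each. A fixed order of the documents will earn at most $\Delta+O(1)$ units in total.

**Documents.** There are small types $1,\dots,J_1$ followed by large types $J_1+1,\dots,J$. Either range may be empty.

- The *small* types are the $i\ge1$ with $t_i:=\Delta^2e^{i/\Delta}\le T/\Delta^3$. Put $n_i=\lceil2^{t_i}\rceil$ and $p_i=1/(\Delta n_i)$. Each has a pool of $N=\lfloor m/\Delta^3\rfloor\ge n_i$ documents.
- The *large* types are the $i>J_1$ with $p_i:=e^{-(i-J_1)/\Delta}/(\Delta^4k)\ge\Delta^2/m$. Each has $n_i=k$ documents.

By (2),

$$J/\Delta=\Delta-O(\ln\Delta).\tag{10}$$

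If small types exist, then $T\ge\Delta^5$. If large types exist, then $m/k\ge\Delta^6$.

Let $K$ be a large integer. A document of type $i$ has grade $2iK$ with probability $p_i$, and grade 0 otherwise.

**Lists.** A list in context $j\in\{1,\dots,J\}$ contains every large document. Independently for each small type $i$, it also contains:

- the whole pool, if $i<j$;
- a uniformly random subset of size $n_i$, if $i=j$;
- a uniformly random subset of size $\lceil n_i/\Delta^4\rceil$, if $i>j$.

These documents occupy at most $m/2$ places. Fill the rest with distinct background documents specific to context $j$. Each has grade $(2j-1)K$ with probability $2\Delta/m$, and grade 0 otherwise.

Let $V_j=p_jZ(n_j)$, and choose context $j$ with probability proportional to $1/V_j$. The normalizing constant cancels in the ratio, so we use the weights $1/V_j$ directly.

As $K\to\infty$, the vector $\mathbf u$ tends to $1/Z(n)$ on the $n$ documents sharing the highest positive grade, and to zero elsewhere. There are finitely many lists, relevance patterns and orders, so it suffices to work in this limit.

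**The optimum.** In context $j$, the expected number of relevant documents of types $i\ge j$ is $O(1/\Delta)$. Each document of type $j$ thus has $\bar u\ge(1-O(1/\Delta))p_j$. Putting these documents first earns $(1-O(1/\Delta))V_j$. The weighted optimum is therefore at least

$$(1-O(1/\Delta))J.\tag{11}$$

**Negligible contributions.** No list repeats a document, so a document-wise scorer with random tie-breaking is a mixture of strict orders on all documents. Fix one such order. We use repeatedly that $\bar u$ is at most the document's probability of relevance.

For small $j$ we have $1/V_j\le\Delta(t_j+1)$. Summing geometric series over the small and the large types, and using $T\le4\rho$, gives $\sum_j1/V_j=O(\rho/\Delta)$.

In context $j$, the background earns at most $2\Delta/\rho$. Types below $j$ earn nothing unless every background grade is zero, which has probability at most $1/\rho$. These two sources have total weighted contribution $O(1)$.

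In a small context $j$, a small type $i>j$ earns at most $p_iZ(\lceil n_i/\Delta^4\rceil)=O(\Delta^{-5}/t_j)$, by (1). A large type earns at most $p_iZ(k)=O(\Delta^{-4}/T)$. Each amount is $O(\Delta^{-4})V_j$. There are $O(\Delta^4)$ pairs $(i,j)$, so these also contribute $O(1)$.

Two contributions remain. Let $B_{\rm small}$ be the weighted total from type $j$ in the small contexts $j$. Let $B_{\rm large}$ be the weighted total from types $i\ge j$ in the large contexts $j$.

Let $X$ be the set of large documents that reach the first $k$ positions in some large context. For every large type $i$,

$$\sum_{J_1<j\le i}\frac{p_i}{V_j}\le\frac{\Delta+1}{Z(k)}.$$

All of $X$ appears in every list, always in the same relative order. Hence

$$B_{\rm large}\le(\Delta+1)\frac{Z(|X|)}{Z(k)}\le\Delta+1.\tag{12}$$

**One order cannot serve many scales.** We show that $B_{\rm small}+B_{\rm large}\le\Delta+O(1)$. If there are no small types, this follows from (12).

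Otherwise, read the order from the top. Stop on first reaching either $\lceil N/\Delta^2\rceil$ documents from one small pool or $\lceil k/\Delta^2\rceil$ large documents. Call the documents read *early*, and the others *late*.

Suppose small pool $j$ did not cause the stop. The expected number of its early documents in context $j$ is at most $n_j/\Delta^2$. By concavity of $Z$ and (1), they earn at most

$$p_jZ(\lceil n_j/\Delta^2\rceil)=O(\Delta^{-2})V_j.$$

Over all such $j$, they add $O(1)$ to $B_{\rm small}$. For the late documents we use

$$n_jp_j/V_j\le t_j+1.\tag{13}$$

*Case 1: the large documents caused the stop.* In every list, each late document follows at least $k/\Delta^2$ others. Its discount is thus $O(1/T)$. By (13), the late documents of each small context add $O(t_j/T)=O(\Delta^{-3})$. So $B_{\rm small}=O(1)$, and (12) finishes this case.

*Case 2: small pool $i$ caused the stop.* In any large context, each late document follows at least $N/\Delta^2\ge k$ others. Thus $|X|<k/\Delta^2$, and (1) and (12) give $B_{\rm large}=O(1)$.

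In a small context $j>i$, each late document follows at least $N/\Delta^2\ge\sqrt m$ others. Its discount is $O(1/T)$, and these contexts add $O(1)$ as in Case 1. Context $i$ adds at most 1.

In a context $j<i$, let $C$ count the early documents of pool $i$ that appear. This variable is hypergeometric, with mean $\mu\ge n_i/\Delta^6$ and variance at most $\mu$. Each late document has discount at most $w(C+1)$. By Chebyshev's inequality and $t_i\ge\Delta^2$,

$$\mathbb E\,w(C+1)\le\frac4\mu+w(\mu/2)\le\frac{1+O(1/\Delta)}{t_i}.$$

By (13), the late documents in these contexts add at most

$$(1+O(1/\Delta))\sum_{j<i}\frac{t_j}{t_i}\le\Delta+O(1).$$

Every order therefore has weighted value at most $\Delta+O(1)$. Together with (10) and (11), this gives

$$\Gamma(m,k)\ge\frac{(1-O(1/\Delta))J}{\Delta+O(1)}=\Delta-O(\ln\Delta).\qquad∎$$
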